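# CGGD: Columnwise Grafting Gradient Descent with Optimal Derivative and Loss Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grafting gradient descent (GGD) uses loss values to decide which derivatives to compute. Its main theorem bounds the noise by an average of the bounds for mini-batch SGD and for SGD with importance sampling. We propose columnwise grafting gradient descent (CGGD), which resamples before it averages and scores each candidate from three loss values. With enough candidates, its noise is within an absolute constant of that of the best importance sampling distribution at the minimizer. It needs no individual smoothness constants and keeps no record of past examples. For convex components with a $\mu$-strongly convex average, CGGD reaches mean squared error $\epsilon$ with

$$O\Big(\frac{\bar L}{\mu}\ln\frac1\epsilon+\frac{\sigma_1^2}{\mu^2\epsilon}\Big)\text{ gradients}\quad\text{and}\quad O\Big(\frac{L_{max}}{\mu}\ln\frac1\epsilon+\frac{\sigma_2^2}{\mu^2\epsilon}\Big)\text{ evaluations in total}.$$

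Here $\bar L$ and $L_{max}$ are the mean and the maximum of the smoothness constants, and $\sigma_1$ and $\sigma_2$ are the mean and the root mean square of the gradient norms at the minimizer. For small $\epsilon$, we prove that all four terms are optimal among bounds independent of the sample size and the dimension. We also determine the leading constant of the gradient complexity, which is 1.

**Keywords:** stochastic optimization, importance resampling, minibatching, oracle complexity, lower bounds

## 1. Introduction

Fitting a model to $n$ examples commonly leads to the empirical risk minimization problem

$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i=1}^nf_i(x)\Big\}.$$

When a pass over the data is too expensive, the usual tool is stochastic gradient descent (SGD), $x^{k+1}=x^k-\gamma\nabla f_{i_k}(x^k)$. Its accuracy is limited by the noise at the minimizer $x^*$, which we measure by

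$$\sigma_1=\frac1n\sum_{i=1}^n\|\nabla f_i(x^*)\|,\qquad \sigma_2^2=\frac1n\sum_{i=1}^n\|\nabla f_i(x^*)\|^2 .$$

Uniform sampling has variance $\sigma_2^2$ at $x^*$. The infimum over all importance sampling distributions is $\sigma_1^2$, which can be smaller by a factor of order $n$. The difficulty is that the best distribution depends on $x^*$ and on every example.

### 1.1 Approaches Based on the Whole Data Set

**Fixed distributions.** If the smoothness constant $L_i$ of each $f_i$ is known, non-uniform sampling replaces their maximum $L_{max}$ by their mean $\bar L$ (Needell et al., 2014; Zhao and Zhang, 2015). Gower et al. (2019) obtain $\bar L$ and $\sigma_1^2$ together, using a distribution that requires all the norms $\|\nabla f_i(x^*)\|$.

**Learned distributions.** Stochastic reweighted gradient descent (SRG; El Hanchi et al., 2022) attains the noise $\sigma_1^2$ by storing $n$ gradient norms. An extension also attains $\bar L$ when the $L_i$ are known. This is the closest implementable guarantee to ours that we know. Its complexity grows with $n$, because the table must be learned. For zeroth-order training, Wan et al. (2026) fill a similar table from directional differences.

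### 1.2 Approaches Based on a Candidate Batch

**Resampling.** One can instead draw candidates uniformly, score them cheaply, and differentiate only a few. This is resampled importance sampling (Talbot et al., 2005), applied to deep learning by Katharopoulos and Fleuret (2018).

**Grafting.** GGD (Feng and Zhou, 2024) draws $b$ subsets of size $m$. For each coordinate it selects one subset with probability proportional to its excess loss, and uses that subset's reweighted partial derivative. Suppose each $f_i$ is $\mu$-strongly convex and bounded below by $f_{i,min}$, and put $R=f(x^*)-\frac1n\sum_if_{i,min}$. Their main result, Theorem 4, states that for small enough $\gamma$,

$$\mathbb E\|x^T-x^*\|^2\le(1-\mu\gamma)^T\|x^0-x^*\|^2+\frac{\gamma}{\mu}\Big(\frac{n-m}{bm(n-1)}\,2L_{max}R+\frac{b-1}{b}\,2\bar LR\Big).\tag{1}$$

The last term decreases with neither $b$ nor $m$.

### 1.3 Our Contributions

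- We replace the bracket in (1), up to an absolute constant and an arbitrarily small tolerance, by $\sigma_2^2/(bm)+\sigma_1^2/m$ (Theorem 5). Each iteration uses the same number of partial derivatives and three times as many loss values. The components need only be convex.
- We show that no analysis of the original GGD can give this bound (Proposition 9).
- We obtain the complexities in the abstract (Corollary 7) and match them by lower bounds for arbitrary randomized algorithms (Theorem 10). In particular, for large $n$, no method using only gradient queries can match the gradient count of CGGD, even with unlimited memory.
- We give resampling probabilities for a variance reduced method that use only loss values, as requested in Section 7 of Feng and Zhou (2024) (Theorem 11).

| Method | Gradients, without logarithms | Also requires |
|---|---|---|
| Uniform SGD | $L_{max}/\mu+\sigma_2^2/(\mu^2\epsilon)$ | nothing |
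| Needell et al. (2014) | $\bar L/\mu+\sigma_2^2/(\mu^2\epsilon)$ | all $L_i$ |
| Gower et al. (2019) | $\bar L/\mu+\sigma_1^2/(\mu^2\epsilon)$ | all $L_i$, all gradient norms at $x^*$ |
| El Hanchi et al. (2022) | the same, plus terms growing with $n$ | all $L_i$, a table of size $n$ |
| GGD ($m=1$, large $b$) | $\bar L/\mu+\bar LR/(\mu^2\epsilon)$ | loss values, all $f_{i,min}$ |
| CGGD | $\bar L/\mu+\sigma_1^2/(\mu^2\epsilon)$ | loss values |

*Table 1: Gradient complexities. One always has $\sigma_1^2\le\min\{\sigma_2^2,2\bar LR\}$.*

Section 2 fixes the setting and Section 3 describes the algorithm. Sections 4 and 5 contain the upper and lower bounds. Section 6 treats variance reduction, and Section 7 discusses limitations. Proofs are in the appendices.

## 2. Background and Problem Setup

Throughout, $\|\cdot\|$ is the Euclidean norm, $[n]=\{1,\dots,n\}$, $n\ge2$, $m\in[n]$ and $b\ge1$.

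**Definition 1** *A differentiable function $F$ is $L$-smooth if $\nabla F$ is $L$-Lipschitz. Put $D_F(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$. Then $F$ is $\mu$-strongly convex if $D_F(x,y)\ge\frac\mu2\|x-y\|^2$ for all $x,y$, and convex if this holds with $\mu=0$.*

**Assumption 2** *Each $f_i$ is convex and $L_i$-smooth. Their average $f$ is $L$-smooth and $\mu$-strongly convex with $\mu>0$.*

Since $f$ is $\bar L$-smooth, we may take $\mu\le L\le\bar L\le L_{max}$. We use the standard inequalities (Nesterov, 2003, Theorem 2.1.5)

$$0\le D_{f_i}(x,y)\le\tfrac{L_i}2\|x-y\|^2,\qquad\|\nabla f_i(x)-\nabla f_i(y)\|^2\le2L_iD_{f_i}(x,y).\tag{2}$$

If $f_i\ge f_{i,min}$, the first of these, applied to a gradient step, gives

$$\|\nabla f_i(x)\|^2\le2L_i\big(f_i(x)-f_{i,min}\big).\tag{3}$$

Hence $\sigma_2^2\le2L_{max}R$ and, by the Cauchy–Schwarz inequality, $\sigma_1^2\le2\bar LR$.

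Finally, set

$$\alpha=\frac{n-m}{bm(n-1)},\qquad\beta=\frac{b-1}{bm},\qquad\mathcal L(c)=(1-\alpha-\beta)L+\alpha L_{max}+c\beta\bar L .$$

Note that $\alpha+\beta\le1/m$. In this notation, the bracket in (1) is $2R(\alpha L_{max}+m\beta\bar L)$. The stepsize condition for (1) is $\gamma<1/\mathcal L_0$, where

$$\mathcal L_0=(1-\alpha-m\beta)L+\alpha L_{max}+m\beta\bar L\ \ge\ \mathcal L(1).$$

## 3. Columnwise Grafting Gradient Descent Algorithm

We change GGD in two ways. First, we write the $b$ subsets as the rows of an array and resample inside each column, whereas GGD resamples whole rows. Second, we score a candidate by how much its loss changes under a few random perturbations of $x$.

---

**Algorithm 1: CGGD**

**Input:** $x^0$, sizes $b$ and $m$, and stepsizes $\gamma_k$. For option (a), also an integer $q\ge2$ and a tolerance $\eta>0$.

**for** $k=0,\dots,T-1$ **do**

1. Draw a $b\times m$ array $(I_{pj})$ with independent rows. Each row is a uniformly random ordered $m$-tuple of distinct elements of $[n]$.
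2. Score the indices in the array.
   - **Option (a).** Draw a fresh standard Gaussian matrix $U=(u_1,\dots,u_q)\in\mathbb R^{d\times q}$. Put $h=2\eta/(L_{max}\|U\|_F^2)$ and
   $$s_i=\eta+\frac1h\Big(\sum_{t=1}^q\big(f_i(x^k+hu_t)-f_i(x^k)\big)^2\Big)^{1/2}.$$
   - **Option (b).** Put $s_i=f_i(x^k)-f_{i,min}$.
3. Independently for each column $j$, put $P_{pj}=s_{I_{pj}}/\sum_{p'=1}^bs_{I_{p'j}}$. For each coordinate $l$, draw a row $p$ from $(P_{1j},\dots,P_{bj})$ and set
$$(Y_j)_l=\frac1{bP_{pj}}\frac{\partial f_{I_{pj}}}{\partial x_l}(x^k).$$
If all scores in the column vanish, set $Y_j=0$.
4. Set $g=\frac1m\sum_jY_j$ and $x^{k+1}=x^k-\gamma_kg$.

**end**

---

Within a column, the $d$ draws may be independent (the *grafted form*) or all equal (the *shared form*). Our upper bounds hold for both. An iteration computes $md$ partial derivatives, which in the shared form are $m$ ordinary gradients. It computes $(q+1)bm$ loss values under option (a) and $bm$ under option (b).

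Selecting one unit from each random group goes back to Rao et al. (1962). The next identity is a finite-population, vector version of the variance formula of Talbot et al. (2005). In the analysis, scores are defined for all $i\in[n]$, although few of them are computed.

**Lemma 3** *Fix $v_1,\dots,v_n\in\mathbb R^d$ with mean $\bar v$. Let $s_1,\dots,s_n\ge0$ be independent of the array, with $v_i=0$ whenever $s_i=0$. Form $g$ as in Algorithm 1, with $v_i$ in place of $\nabla f_i(x^k)$. With the convention $0/0=0$, put*

$$G_2^2=\frac1n\sum_i\|v_i\|^2,\qquad W=\frac1{n^2}\sum_{i,i'}\mathbb E\Big[s_{i'}\frac{\|v_i\|^2}{s_i}\Big].$$

*Then $\mathbb Eg=\bar v$ and $\mathbb E\|g\|^2=(1-\alpha-\beta)\|\bar v\|^2+\alpha G_2^2+\beta W$.*

By the Cauchy–Schwarz inequality, all scores give $W\ge G_1^2$, where $G_1=\frac1n\sum_i\|v_i\|$. Option (a) comes close to this minimum. Let $\chi$ be the norm of a standard Gaussian vector in $\mathbb R^q$, and put $c_q=\mathbb E\chi\cdot\mathbb E\chi^{-1}$.

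**Lemma 4** *Under Assumption 2 and option (a), with $v_i=\nabla f_i(x^k)$, we have $W\le c_q(G_1+\eta)^2$. Moreover, $c_2=\pi/2$ and $1\le c_q\le q/(q-1)$.*

Random projections have been used before to estimate individual gradient norms (Bu et al., 2021; Wan et al., 2026). Lemma 4 shows that for resampling the estimates need not be accurate, so they need not be averaged over repeated visits. It is enough that $\mathbb E\chi^{-1}$ is finite, which holds from $q=2$ on. Sharing the directions among candidates costs nothing.

## 4. Convergence Results for CGGD

For option (a), write

$$\mathcal L=\mathcal L(c_q),\qquad\mathcal V=\alpha\sigma_2^2+c_q\beta(\sigma_1+\eta)^2 .$$

The results remain valid when $L,\bar L,L_{max},\sigma_1,\sigma_2$ are replaced throughout by upper bounds.

### 4.1 Convergence Result with a Fixed Stepsize

**Theorem 5** *Suppose Assumption 2 holds. With option (a) and a fixed stepsize $0<\gamma<1/\mathcal L$, the iterates of Algorithm 1 satisfy*

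$$\mathbb E\|x^T-x^*\|^2\le(1-\mu\gamma)^T\|x^0-x^*\|^2+\frac{\gamma\mathcal V}{\mu(1-\gamma\mathcal L)}.$$

*For $q=2$,*

$$\mathcal L\le L+\frac1m\Big(\frac{L_{max}}b+\frac\pi2\bar L\Big),\qquad\mathcal V\le\frac1m\Big(\frac{\sigma_2^2}b+\frac\pi2(\sigma_1+\eta)^2\Big).$$

The doubly robust property of GGD compares it with the worse of two baselines. Theorem 5 compares CGGD with the best importance sampling distribution. If $\sigma_1>0$ and $b\ge\sigma_2^2/\sigma_1^2$, then $\mathcal V\le(1+\pi/2)(\sigma_1+\eta)^2/m$. By comparison, $m$ independent draws from any importance sampling distribution have variance at least $\sigma_1^2/m$ at $x^*$.

If $b\ge L_{max}/\bar L$, stepsizes of order $1/(L+\bar L/m)$ are admissible. For $b\ge2$, the bound (1) allows only stepsizes of order $1/\bar L$.

### 4.2 Convergence Result with Diminishing Stepsizes

Following Gower et al. (2019) and Stich (2019), we hold the stepsize constant at first and then let it decay.

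**Theorem 6** *Suppose Assumption 2 holds. Fix $\theta\in(0,1/2]$ and an integer $T_0\ge0$, and run option (a) with*

$$\gamma_k=\frac1{(1-\theta)\mu\tau_k},\qquad\tau_k=\tau+\max\{k-T_0,0\},\qquad\tau=\frac{\mathcal L}{\theta^2\mu}.$$

*Then for $T\ge T_0$,*

$$\mathbb E\|x^T-x^*\|^2\le e^{-2T_0/\tau}\|x^0-x^*\|^2+\frac{\mathcal V}{(1-\theta)^3\mu^2(\tau+T-T_0)}.$$

For $r\ge\|x^0-x^*\|$, define

$$A=\frac{\bar L}\mu\ln\frac{r^2}\epsilon+\frac{\sigma_1^2}{\mu^2\epsilon},\qquad B=\frac{L_{max}}\mu\ln\frac{r^2}\epsilon+\frac{\sigma_2^2}{\mu^2\epsilon}.$$

**Corollary 7** *For each $\delta\in(0,1]$ there is a constant $C_\delta$, depending only on $\delta$, with the following property. Under Assumption 2 and for $0<\epsilon\le r^2/3$, Algorithm 1 with suitable parameters attains $\mathbb E\|x^T-x^*\|^2\le\epsilon$ using at most*

$$(1+\delta)\frac{\sigma_1^2}{\mu^2\epsilon}+C_\delta\frac{\bar L}\mu\ln\frac{r^2}\epsilon$$

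*gradients (or $d$ times as many partial derivatives) and at most $C_\delta B$ loss values.*

The parameters depend only on $\mu,\bar L,L_{max},\sigma_1,\sigma_2,r,\epsilon$ and $\delta$. The number of candidates $b$ is of order $B/A$.

### 4.3 Comparison with GGD

Resampling by columns already improves (1) at exactly the cost of GGD.

**Theorem 8** *Suppose Assumption 2 holds and $f_i\ge f_{i,min}$ for all $i$. With option (b) and a fixed stepsize $0<\gamma\le1/\mathcal L(1)$,*

$$\mathbb E\|x^T-x^*\|^2\le(1-\mu\gamma)^T\|x^0-x^*\|^2+\frac{2\gamma R}\mu\big(\alpha L_{max}+\beta\bar L\big).$$

This covers every stepsize allowed in (1) and divides its last term by $m$. The next example shows that the algorithm had to be changed.

**Proposition 9** *Let $d=1$, $f_1(x)=\frac12(x-n+1)^2$, $f_i(x)=\frac12(x+1)^2$ for $i\ge2$, and $f_{i,min}=0$. Let $b\ge2$, $m\le n/2$ and $0<\gamma\le1/4$. For all but countably many $x^0$, GGD with independently drawn subsets satisfies*

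$$\liminf_{T\to\infty}\mathbb E|x^T-x^*|^2\ge\frac{\gamma(n-1)}8 .$$

*For every $x^0$, Algorithm 1 with option (a), $q=2$ and $\eta=1$ satisfies*

$$\limsup_{T\to\infty}\mathbb E|x^T-x^*|^2\le\frac{2\gamma}m\Big(\frac nb+15\Big).$$

The limiting errors therefore differ by a factor of order at least $m\min\{b,n\}$.

## 5. Lower Bounds

Fix numbers $0<\mu\le\bar L\le L_{max}$, $0\le\sigma_1\le\sigma_2$ and $r>0$. Let $\mathcal F$ be the class of problems that satisfy Assumption 2, have $\|x^*\|\le r$, and whose smoothness and noise constants are at most these numbers.

A *$(Q,V)$-algorithm* makes at most $Q$ gradient queries $(i,x)\mapsto(f_i(x),\nabla f_i(x))$ and at most $V$ value queries $(i,x)\mapsto f_i(x)$, and then outputs $\hat x$. Its queries and output are arbitrary measurable functions of a random seed and the earlier answers.

**Theorem 10** *Let $0<\epsilon\le r^2/1000$ and fix integers $Q,V\ge0$. Suppose that for every $n$ and $d$, some $(Q,V)$-algorithm attains $\mathbb E\|\hat x-x^*\|^2\le\epsilon$ on all problems of that size in $\mathcal F$. Then, with an absolute constant $c>0$:*

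1. $Q\ge\dfrac{\sigma_1^2}{\mu^2}\Big(\dfrac1\epsilon-\dfrac1{r^2}\Big)$.
2. *If $\epsilon\le\sigma_1^2/(16\mu^2)$, then $Q+V\ge\dfrac{\sigma_2^2}{24\mu^2\epsilon}$.*
3. *If $L_{max}\ge4\mu$, then $Q+V\ge\dfrac{L_{max}}{8\mu}\ln\dfrac{r^2}\epsilon$.*
4. *If $\bar L\ge6\mu$, then $Q\ge c\,\dfrac{\bar L}\mu\ln\dfrac{r^2}\epsilon$.*

*Parts 1 and 2 hold already for quadratics with $\nabla^2f_i=\mu I$ for all $i$. Part 1 also holds when the $Q$ gradient queries are replaced by $Qd$ arbitrary partial derivative queries.*

Under these conditions, $Q=\Omega(A)$ and $Q+V=\Omega(B)$. By Corollary 7, one run of the shared form from $x^0=0$ attains both bounds. For $\sigma_1>0$, the least possible $Q$ is

$$(1+o(1))\frac{\sigma_1^2}{\mu^2\epsilon}\qquad\text{as }\epsilon\to0 .$$

Taking $V=0$ shows that methods without value queries need $\Omega(B)$ gradients, and $B/A$ can be arbitrarily large. The instances in parts 1 and 2 satisfy the stronger assumptions of (1), and knowing the $L_i$ is of no help on them.

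## 6. Variance Reduction Method

The variance reduced form of GGD differentiates every candidate in order to compute its probabilities. Lemma 3 lets us avoid this. We use the loopless scheme of Kovalev et al. (2020), together with their type of Lyapunov argument.

Given $x^k$ and a reference point $w^k$, form $g$ as in Lemma 3 from

$$v_i=\nabla f_i(x^k)-\nabla f_i(w^k),\qquad s_i=f_i(x^k)+f_i(w^k)-2f_i\Big(\frac{x^k+w^k}2\Big).$$

Set $x^{k+1}=x^k-\gamma(g+\nabla f(w^k))$. Set $w^{k+1}=x^k$ with probability $1/n$, and $w^{k+1}=w^k$ otherwise.

**Theorem 11** *Suppose Assumption 2 holds. Let $\Lambda=\alpha L_{max}+\beta\bar L$ and $0<\gamma\le1/(L+6\Lambda)$. Then $\Psi_k=\|x^k-x^*\|^2+8n\gamma^2\Lambda\,(f(w^k)-f(x^*))$ satisfies*

$$\mathbb E\Psi_T\le\max\Big\{1-\mu\gamma,\ 1-\frac1{2n}\Big\}^T\Psi_0 .$$

With $m=1$, $b=\lceil L_{max}/\bar L\rceil$ and $\gamma=1/(13\bar L)$, the expected number of gradients is $O((n+\bar L/\mu)\ln(\Psi_0/\epsilon))$. Xiao and Zhang (2014) obtain this rate by sampling in proportion to known $L_i$.

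## 7. Conclusions and Discussions

A few loss values per candidate suffice to obtain the benefit of optimal importance sampling, with no pass over the data. The averages $\bar L$ and $\sigma_1$ determine how many gradients are needed, while $L_{max}$ and $\sigma_2$ determine how many evaluations are needed in total.

The results have three limitations. First, the total number of evaluations has the same order as for uniform SGD, so running time improves only to the extent that losses are cheaper than derivatives. Second, we assume exact loss values, and rounding would limit how small $\eta$ can be. Third, optimality refers to bounds free of $n$ and $d$, and methods that exploit a small $n$ or $d$ can do better. Parts 3 and 4 of Theorem 10 also use components that are merely convex. We have not determined the best logarithmic terms when every component is strongly convex.

## Appendix A. Proofs of Results in Sections 3 and 4

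### A.1 Proof of Lemma 3

Condition on the array and the scores. The $Y_j$ are then independent, with means $M_j=\frac1b\sum_pv_{I_{pj}}$. Summing second moments over coordinates, which uses only the marginal law of each draw, gives

$$\mathbb E\big[\|Y_j-M_j\|^2\mid I,s\big]=\frac1{b^2}\sum_{p,p'}\Big(s_{I_{p'j}}\frac{\|v_{I_{pj}}\|^2}{s_{I_{pj}}}-\langle v_{I_{pj}},v_{I_{p'j}}\rangle\Big).$$

The terms with $p=p'$ vanish. For $p\ne p'$, the two indices are independent, uniform and independent of the scores. Hence $\mathbb E\|Y_j-M_j\|^2=\frac{b-1}b(W-\|\bar v\|^2)$. With $M=\frac1m\sum_jM_j$, we obtain $\mathbb Eg=\mathbb EM=\bar v$ and

$$\mathbb E\|g\|^2=\mathbb E\|M\|^2+\beta(W-\|\bar v\|^2).$$

Put $S^2=G_2^2-\|\bar v\|^2$. Since $\sum_i(v_i-\bar v)=0$, two entries in the same row satisfy $\mathbb E\langle v_{I_{pj}}-\bar v,v_{I_{pj'}}-\bar v\rangle=-S^2/(n-1)$. Each row mean therefore has variance $\frac{n-m}{m(n-1)}S^2$. As $M$ averages $b$ independent row means, $\mathbb E\|M\|^2=\|\bar v\|^2+\alpha S^2$. ■

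### A.2 Proof of Lemma 4

By (2), the quotient $(f_i(x^k+hu_t)-f_i(x^k))/h$ differs from $\langle v_i,u_t\rangle$ by at most $L_{max}h\|u_t\|^2/2$. These bounds sum to $\eta$, so

$$\|U^\top v_i\|\le s_i\le\|U^\top v_i\|+2\eta .$$

Fix $i,i'$ with $v_i\ne0$. The vector $Z=U^\top v_i/\|v_i\|$ is standard Gaussian in $\mathbb R^q$; write $\chi=\|Z\|$. Splitting $v_{i'}$ into parts parallel and orthogonal to $v_i$ gives $U^\top v_{i'}=aZ+Z'$. Here $a$ is a scalar, and $Z'$ is a centered isotropic Gaussian vector, possibly zero, independent of $Z$.

The function $z\mapsto\mathbb E\|az+Z'\|+2\eta$ is convex and orthogonally invariant. It thus equals $\varphi(\|z\|)$ for a nondecreasing $\varphi$ of at most linear growth. For an independent copy $\tilde\chi$ of $\chi$,

$$\big(\varphi(\chi)-\varphi(\tilde\chi)\big)\big(\chi^{-1}-\tilde\chi^{-1}\big)\le0 .$$

All terms are integrable because $q\ge2$. Taking expectations gives $\mathbb E[\varphi(\chi)/\chi]\le\mathbb E\varphi(\chi)\,\mathbb E\chi^{-1}$. Therefore

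$$\mathbb E\Big[s_{i'}\frac{\|v_i\|^2}{s_i}\Big]\le\|v_i\|\,\mathbb E\frac{\varphi(\chi)}\chi\le\|v_i\|\big(\|v_{i'}\|\,\mathbb E\chi+2\eta\big)\mathbb E\chi^{-1}\le c_q\|v_i\|\big(\|v_{i'}\|+2\eta\big),$$

where the last step uses $\mathbb E\chi\ge\sqrt{\pi/2}>1$. The resulting inequality is trivial when $v_i=0$. Averaging over $i,i'$ gives $W\le c_qG_1(G_1+2\eta)\le c_q(G_1+\eta)^2$.

The formula $\mathbb E\chi^t=2^{t/2}\Gamma(\frac{q+t}2)/\Gamma(\frac q2)$ yields $c_q=(\mathbb E\chi)^2/(q-1)\le q/(q-1)$ and $c_2=\pi/2$. Jensen's inequality gives $c_q\ge1$. ■

### A.3 Proof of Theorem 5

Condition on $x^k=x$. Put $\omega_i=\langle\nabla f_i(x)-\nabla f_i(x^*),x-x^*\rangle$. By strong convexity, their mean satisfies

$$\omega=\langle\nabla f(x),x-x^*\rangle\ge\mu\|x-x^*\|^2.$$

Adding the second inequality of (2) to its version with the points exchanged gives $\|\nabla f_i(x)-\nabla f_i(x^*)\|^2\le L_i\omega_i$. Likewise $\|\nabla f(x)\|^2\le L\omega$. The triangle and Cauchy–Schwarz inequalities now give

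$$G_2\le\sqrt{L_{max}\omega}+\sigma_2,\qquad G_1\le\frac1n\sum_i\sqrt{L_i\omega_i}+\sigma_1\le\sqrt{\bar L\omega}+\sigma_1 .$$

For $\theta\in(0,1)$, we have $(y+z)^2\le y^2/\theta+z^2/(1-\theta)$. Lemmas 3 and 4 then imply

$$\mathbb E\|g\|^2\le\frac{\mathcal L\omega}\theta+\frac{\mathcal V}{1-\theta}.$$

Since $\mathbb Eg=\nabla f(x)$,

$$\mathbb E\|x^{k+1}-x^*\|^2\le\|x-x^*\|^2-\gamma_k\Big(2-\frac{\gamma_k\mathcal L}\theta\Big)\omega+\frac{\gamma_k^2\mathcal V}{1-\theta}.\tag{4}$$

Take $\gamma_k=\gamma$ and $\theta=\gamma\mathcal L$, and write $e_k=\mathbb E\|x^k-x^*\|^2$. Then

$$e_{k+1}\le(1-\mu\gamma)e_k+\frac{\gamma^2\mathcal V}{1-\gamma\mathcal L}.$$

Because $\mathcal L\ge\mu$, we have $0<\mu\gamma<1$, and summing the geometric series proves the bound. The estimates for $q=2$ follow from $\alpha\le1/(bm)$ and $\beta\le1/m$. ■

### A.4 Proof of Theorem 6

We have $\tau_k\ge4$ and $\gamma_k\mathcal L/\theta\le\theta/(1-\theta)\le2\theta$. With $\nu=\mathcal V/((1-\theta)^3\mu^2)$, inequality (4) gives

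$$e_{k+1}\le(1-2/\tau_k)e_k+\nu/\tau_k^2 .$$

Observe that

$$\Big(1-\frac2{\tau_k}\Big)\frac1{\tau_k}+\frac1{\tau_k^2}=\frac{\tau_k-1}{\tau_k^2}\le\frac1{\tau_k+1}\le\frac1{\tau_{k+1}}.$$

By induction, $e_k\le(1-2/\tau)^{\min\{k,T_0\}}e_0+\nu/\tau_k$ for all $k$. ■

### A.5 Proof of Corollary 7

Choose $\theta\in(0,1/2]$ with $(1+\theta)^2(1-\theta)^{-4}+\theta\le1+\delta$. Take $m=1$, $q=1+\lceil1/\theta\rceil$ and $\eta=\mu\sqrt\epsilon$. Then $c_q\le1+\theta$, and so

$$\mathcal L\le\frac{L_{max}}b+2\bar L,\qquad\mathcal V\le\frac{\sigma_2^2}b+(1+\theta)^2\Big(\sigma_1^2+\frac{\mu^2\epsilon}\theta\Big).$$

In Theorem 6, let

$$T_0=\Big\lceil\frac\tau2\ln\frac{r^2}{\theta\epsilon}\Big\rceil,\qquad T=T_0+\Big\lceil\frac{\mathcal V}{(1-\theta)^4\mu^2\epsilon}\Big\rceil .$$

The error is at most $\theta\epsilon+(1-\theta)\epsilon=\epsilon$. Since $\ln(r^2/\epsilon)\ge1$ and $\bar L\ge\mu$, there is $C\ge1$, depending only on $\theta$, such that for every $b$,

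$$T\le\frac{(1+\theta)^2}{(1-\theta)^4}\frac{\sigma_1^2}{\mu^2\epsilon}+C\Big(\frac{\bar L}\mu\ln\frac{r^2}\epsilon+\frac Bb\Big).$$

Take $b=\lceil CB/(\theta A)\rceil$, so that $CB/b\le\theta A$. The number of gradients is then

$$T\le(1+\delta)\frac{\sigma_1^2}{\mu^2\epsilon}+(C+1)\frac{\bar L}\mu\ln\frac{r^2}\epsilon\le(C+1)A .$$

As $B\ge A$, we have $b\le2CB/(\theta A)$. The number of loss values is therefore $(q+1)bT\le2(q+1)C(C+1)B/\theta$. ■

### A.6 Proof of Theorem 8

Condition on $x^k=x$ and put $\Delta=f(x)-f(x^*)$. The scores have mean $\Delta+R$. By (3), Lemma 3 applies, with

$$G_2^2\le2L_{max}(\Delta+R),\qquad W\le2\bar L(\Delta+R),\qquad\|\nabla f(x)\|^2\le2L\Delta .$$

Thus $\mathbb E\|g\|^2\le2\mathcal L(1)\Delta+2R(\alpha L_{max}+\beta\bar L)$. Strong convexity gives $\langle\nabla f(x),x-x^*\rangle\ge\Delta+\frac\mu2\|x-x^*\|^2$, so

$$\mathbb E\|x^{k+1}-x^*\|^2\le(1-\mu\gamma)\|x-x^*\|^2-2\gamma\big(1-\gamma\mathcal L(1)\big)\Delta+2\gamma^2R(\alpha L_{max}+\beta\bar L).$$

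Drop the nonpositive middle term and iterate. ■

### A.7 Proof of Proposition 9

Here $f(x)=(x^2+n-1)/2$, $x^*=0$, $\mu=L=L_i=1$, $\sigma_1<2$ and $\sigma_2^2=n-1$. For Algorithm 1, $\mathcal L\le\pi/2$ and $\mathcal V\le(n/b+9\pi/2)/m$. Theorem 5 gives the upper bound.

Let $f_S$ be the mean of the $f_i$ over $S$. GGD draws $S_1,\dots,S_b$, selects $p$ with probability $P_p\propto f_{S_p}(x)$, and moves to $x-\gamma g$, where $g=f_{S_p}'(x)/(bP_p)$.

Each of the finitely many possible update maps is a rational function asymptotic to $(1-\gamma)x$, and hence is nonconstant. Only countably many starting points can therefore lead to $\{-1,n-1\}$. From any other starting point, all losses remain positive.

If $1\notin S$, then $f_S'(x)^2/f_S(x)=2$. Keeping only the terms with $p\ne p'$ below, we get

$$\mathbb Eg^2=\frac1{b^2}\sum_{p,p'}\mathbb E\Big[f_{S_{p'}}(x)\frac{f_{S_p}'(x)^2}{f_{S_p}(x)}\Big]\ge\frac{b-1}b\,f(x)\cdot2\Big(1-\frac mn\Big)\ge\frac{n-1}4 .$$

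Since $\mathbb Eg=x$, it follows that $e_{k+1}\ge(1-2\gamma)e_k+\gamma^2(n-1)/4$. Iterating proves the lower bound. ■

## Appendix B. Proofs of Results in Sections 5 and 6

We use a standard fact about adaptive linear information (Traub et al., 1988).

**Lemma 12** *Suppose finitely many linear functionals of a Gaussian vector are observed, each chosen measurably from the earlier observations and an independent seed. Given the seed and the observations, the vector has the same conditional law as if the realized functionals had been fixed in advance.*

**Proof** Use induction on the number of observations. Given the seed and the past, the next functional is fixed. The next step therefore conditions a Gaussian law on one more fixed functional. ■

### B.1 Proof of Theorem 10, Part 1

Assume $\sigma_1>0$. Fix $\lambda\in(0,1)$, put $\rho=\lambda r$ and $s=\lambda\sigma_1/\mu$, and let $n=d\to\infty$. Draw independently $\zeta\sim N(0,\rho^2I/d)$ and $\xi_i\sim N(0,s^2I/d)$. Define

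$$z_i=\zeta+\xi_i,\qquad f_i(x)=\frac\mu2\|x\|^2-\mu\langle z_i,x\rangle .$$

Then $x^*=\bar z$ and $\nabla f_i(x^*)=\mu(\bar\xi-\xi_i)$, where bars denote means over $i$. In probability,

$$\|\bar z\|\to\rho<r,\qquad\frac1n\sum_i\|\xi_i-\bar\xi\|^2\le\frac1n\sum_i\|\xi_i\|^2\to s^2<\frac{\sigma_1^2}{\mu^2}.$$

Hence the event $E$ that the problem lies in $\mathcal F$ has probability tending to 1.

Project $\hat x$ onto the ball of radius $r$, which does not increase the error on $E$. The fourth moments of $\|\bar z\|$ are bounded, so

$$\mathbb E\|\hat x-\bar z\|^2\le\epsilon+\mathbb E\big[(r+\|\bar z\|)^2\mathbf 1_{E^c}\big]=\epsilon+o(1).$$

Also $\mathbb E\|\bar z-\zeta\|^2=s^2/n\to0$. Thus $\mathbb E\|\hat x-\zeta\|^2\le\epsilon+o(1)$.

A value or a partial derivative of $f_i$ is equivalent to one linear functional of $z_i$, and a gradient query to $d$ of them. Let $\Pi_i$ be the orthogonal projector onto the span of the functionals applied to $z_i$. Then $\sum_i\operatorname{tr}\Pi_i\le Qd+V$.

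For fixed projectors and given $\zeta$, the vectors $\Pi_iz_i$ are independent with laws $N(\Pi_i\zeta,s^2\Pi_i/d)$. By Lemma 12, the posterior of $\zeta$ is therefore Gaussian with precision matrix

$$J=\frac d{\rho^2}I+\frac d{s^2}\sum_i\Pi_i .$$

The conditional mean squared error of any estimate of $\zeta$ is at least

$$\operatorname{tr}J^{-1}\ge\frac{d^2}{\operatorname{tr}J}\ge\Big(\frac1{\rho^2}+\frac{Q+V/d}{s^2}\Big)^{-1}.$$

Let $d\to\infty$ and then $\lambda\to1$. This gives $\epsilon\ge(r^{-2}+Q\mu^2/\sigma_1^2)^{-1}$, which is the claim. ■

### B.2 Proof of Theorem 10, Parts 2 and 3

We use the familiar device of rare informative examples; compare Woodworth and Srebro (2021). Let $d=1$ and $N=Q+V$. Let $k\ge4$ be an integer, and let $n\ge2N$ be a positive multiple of $k$.

Choose a uniform sign $\varsigma$ and, independently, a uniform set of $n/k$ marked indices. Marked components equal $F_\varsigma$ and the others equal $F_0$. In both applications below, $x^*=\varsigma a$ for a fixed $a>0$.

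Fix the seed and answer all queries using $F_0$. This run touches at most $N$ indices. The probability that none of them is marked is at least

$$\prod_{j=0}^{N-1}\Big(1-\frac{n/k}{n-j}\Big)\ge(1-2/k)^N\ge e^{-4N/k}.$$

On that event the true run is the same, and its output does not depend on $\varsigma$. Its squared error, averaged over $\varsigma$, is at least $a^2$. Hence $\epsilon\ge a^2e^{-4N/k}$, that is,

$$N\ge\frac k4\ln\frac{a^2}\epsilon .\tag{5}$$

For part 2, take $a=2\sqrt\epsilon\le r$, $k=\lfloor\sigma_2^2/(\mu a)^2\rfloor\ge4$, and

$$F_0(x)=\frac\mu2x^2,\qquad F_\varsigma(x)=\frac\mu2x^2-\varsigma k\mu ax .$$

The derivatives at $x^*$ have mean absolute value $2\mu a(1-1/k)\le\sigma_1$ and mean square $(k-1)\mu^2a^2\le\sigma_2^2$. The problem thus lies in $\mathcal F$, and (5) gives $N\ge k/3\ge\sigma_2^2/(24\mu^2\epsilon)$.

For part 3, take $a=r$, $k=\lfloor L_{max}/\mu\rfloor$, $F_0=0$ and $F_\varsigma(x)=\frac{k\mu}2(x-\varsigma r)^2$. The smoothness constants have mean $\mu$ and maximum $k\mu\le L_{max}$, and all derivatives vanish at $x^*$. The claim follows from (5) and $k\ge L_{max}/(2\mu)$. ■

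### B.3 Proof of Theorem 10, Part 4

We give each component its own block of coordinates, as in Agarwal and Bottou (2015). We reveal hidden directions one at a time, as in Woodworth and Srebro (2016). Within a block we use nested perturbations. Dorn et al. (2026) use a construction of this kind for a single function under value queries.

**One block.** Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1]$ and 0 on $[4,\infty)$. The Hessian of $y\mapsto\langle v,y\rangle\psi(\|y\|^2)$ is

$$2\psi'\cdot\big(vy^\top+yv^\top+\langle v,y\rangle I\big)+4\psi''\cdot\langle v,y\rangle yy^\top .$$

For $\|v\|\le2$, its operator norm is at most $M=24\|\psi'\|_\infty+64\|\psi''\|_\infty$ in every dimension. Put

$$K=\max\{3,2M\},\quad k=\Big\lfloor\frac{\bar L}{3\mu}\Big\rfloor,\quad H=\Big\lfloor\frac{2Q}k\Big\rfloor+1,\quad a_t=\frac r{3\sqrt k}(4K)^{1-t}.$$

Given $v_1,\dots,v_H\in\mathbb R^D$, let $z_0=0$ and $z_t=z_{t-1}+a_tv_t$. Define

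$$\Phi_t(y)=a_t\langle v_t,y-z_{t-1}\rangle\,\psi\Big(\frac{\|y-z_{t-1}\|^2}{K^2a_t^2}\Big),\qquad F(y)=\mu\|y\|^2-2\mu\sum_{t=1}^H\Phi_t(y).$$

Suppose all $\|v_t\|\le2$. Then $\|\nabla^2\Phi_t\|\le M/K\le1/2$. On the open ball of radius $Ka_t$ about $z_{t-1}$, the function $\Phi_t$ is affine with gradient $a_tv_t$.

The function $\Phi_{t+1}$ is supported in the closed ball $\mathcal B_t$ of radius $2Ka_{t+1}=a_t/2$ about $z_t$. Since $2a_t+a_t/2<Ka_t$, the ball $\mathcal B_t$ lies inside the open ball on which $\Phi_t$ is affine. The balls $\mathcal B_t$ are therefore nested, and at each point at most one $\Phi_t$ has a nonzero Hessian. Hence $\mu I\preceq\nabla^2F\preceq3\mu I$.

Every $\Phi_t$ is affine near $z_H$, so $\nabla F(z_H)=2\mu(z_H-\sum_ta_tv_t)=0$. Summing geometric series gives

$$\|z_H\|\le3a_1,\qquad\|z_H-z_t\|\le3a_{t+1}\le a_t/4\quad(1\le t\le H).\tag{6}$$

**The problem.** Let $n=k$ and $d=kD$. Draw independent vectors $v_{i,t}\sim N(0,I/D)$ and build $F_i$ from $v_{i,1},\dots,v_{i,H}$. Put $f_i(x)=kF_i(x^{(i)})$, where $x^{(i)}$ is the $i$th block of $x$.

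The event $E$ that all $\|v_{i,t}\|\le2$ has probability tending to 1 as $D\to\infty$. On $E$, each $f_i$ is convex and $3k\mu$-smooth with $3k\mu\le\bar L$, and $f$ is $\mu$-strongly convex. All $\nabla f_i(x^*)$ vanish, and $\|x^*\|\le r$ by (6). So the problem lies in $\mathcal F$.

**A simulated run.** Consider a query to $f_i$ whose $i$th block is $y$. Let $j$ be the number of earlier gradient queries to $f_i$. If $j<H$, answer with the sum defining $F_i$ truncated at $t=j+1$. Otherwise answer with $F_i$ itself.

Keep the following record whenever $j<H$. A gradient query adds the whole vector $v_{i,j+1}$. A value query adds the number $\langle v_{i,j+1},y-z_{i,j}\rangle$, where $z_{i,j}$ is already determined by the record.

The record and the seed determine all simulated answers, and the record consists of adaptively chosen linear functionals. By Lemma 12, at any time with $j<H$, the vector $v_{i,j+1}$ is conditionally Gaussian with covariance $\Pi/D$, where $\Pi$ is an orthogonal projector of rank at least $D-V$.

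Call $y$ a *hit* for block $i$ if $j<H$ and $\|y-z_{i,j+1}\|\le a_{j+1}/2$. This requires $v_{i,j+1}$ to lie within distance $1/2$ of $(y-z_{i,j})/a_{j+1}$. Among balls of a given radius, a Gaussian law gives the most mass to the one centered at its mean (Anderson, 1955). So a point determined by the seed and the current record is a hit with probability at most

$$\mathbb P(\chi^2_{D-V}\le D/4),$$

which tends to 0 as $D\to\infty$.

Apply this to each query and to each of the $k$ blocks of the output. These are at most $Q+V+k$ points. For large $D$, with probability at least $1/2$, the event $E$ holds and there is no hit.

**Conclusion.** On that event, every query lies outside the supports of the omitted perturbations. The simulated answers are then the true answers, and by induction the two runs coincide.

At least $k/2$ components receive at most $2Q/k<H$ gradient queries. In each of these blocks the output is not a hit. By (6), its distance from $z_{i,H}$ is at least $a_{j+1}/4\ge a_H/4$. Consequently

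$$\epsilon\ge\frac12\cdot\frac k2\cdot\frac{a_H^2}{16}\ge\frac{r^2}{576}(4K)^{-4Q/k},\qquad\text{so}\qquad Q\ge\frac k{4\ln(4K)}\ln\frac{r^2}{576\epsilon}.$$

Since $K$ is an absolute constant, $k\ge\bar L/(6\mu)$ and $r^2/\epsilon\ge1000$, the claim follows. ■

### B.4 Proof of Theorem 11

Condition on $x^k=x$ and $w^k=w$. Put $y=(x+w)/2$, $\Delta_x=f(x)-f(x^*)$ and $\Delta_w=f(w)-f(x^*)$. Then $s_i=D_{f_i}(x,y)+D_{f_i}(w,y)\ge0$. By (2),

$$\|v_i\|^2\le2\|\nabla f_i(x)-\nabla f_i(y)\|^2+2\|\nabla f_i(w)-\nabla f_i(y)\|^2\le4L_is_i .$$

The mean score is at most $\Delta_x+\Delta_w$, because $f(y)\ge f(x^*)$. By Lemma 3, the vector $g+\nabla f(w)$ has mean $\nabla f(x)$ and variance at most

$$\alpha G_2^2+\beta W\le4\Lambda(\Delta_x+\Delta_w).$$

Using strong convexity and $\|\nabla f(x)\|^2\le2L\Delta_x$ as in A.6,

$$\mathbb E\|x^{k+1}-x^*\|^2\le(1-\mu\gamma)\|x-x^*\|^2-2\gamma\Delta_x+2\gamma^2L\Delta_x+4\gamma^2\Lambda(\Delta_x+\Delta_w).$$

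Also $\mathbb E[f(w^{k+1})-f(x^*)]=\Delta_x/n+(1-1/n)\Delta_w$. Combining the two,

$$\mathbb E\Psi_{k+1}\le(1-\mu\gamma)\|x-x^*\|^2+\Big(1-\frac1{2n}\Big)8n\gamma^2\Lambda\Delta_w-2\gamma\big(1-\gamma(L+6\Lambda)\big)\Delta_x .$$

The last term is nonpositive, and iterating proves the claim. ■

## References

A. Agarwal and L. Bottou. A lower bound for the optimization of finite sums. In *International Conference on Machine Learning*, 2015.

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, 6:170–176, 1955.

Z. Bu, S. Gopi, J. Kulkarni, Y. T. Lee, J. H. Shen, and U. Tantipongpipat. Fast and memory efficient differentially private-SGD via JL projections. *Advances in Neural Information Processing Systems*, 34, 2021.

Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, and A. Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. *arXiv:2610.00345*, 2026.

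A. El Hanchi, D. A. Stephens, and C. J. Maddison. Stochastic reweighted gradient descent. In *International Conference on Machine Learning*, 2022.

Y. Feng and Y. Zhou. GGD: Grafting gradient descent. *Journal of Machine Learning Research*, 25(316):1–87, 2024.

R. M. Gower, N. Loizou, X. Qian, A. Sailanbayev, E. Shulgin, and P. Richtárik. SGD: General analysis and improved rates. In *International Conference on Machine Learning*, 2019.

A. Katharopoulos and F. Fleuret. Not all samples are created equal: Deep learning with importance sampling. In *International Conference on Machine Learning*, 2018.

D. Kovalev, S. Horváth, and P. Richtárik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. In *Algorithmic Learning Theory*, 2020.

D. Needell, R. Ward, and N. Srebro. Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. *Advances in Neural Information Processing Systems*, 27, 2014.

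Y. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Springer, 2003.

J. N. K. Rao, H. O. Hartley, and W. G. Cochran. On a simple procedure of unequal probability sampling without replacement. *Journal of the Royal Statistical Society, Series B*, 24:482–491, 1962.

S. U. Stich. Unified optimal analysis of the (stochastic) gradient method. *arXiv:1907.04232*, 2019.

J. Talbot, D. Cline, and P. Egbert. Importance resampling for global illumination. In *Eurographics Symposium on Rendering*, 2005.

J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

H. Wan, Y. Li, W. Lin, and C. Fang. Sample-adaptive zeroth-order post-training. *arXiv:2610.12566*, 2026.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *Advances in Neural Information Processing Systems*, 29, 2016.

B. Woodworth and N. Srebro. An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning. *Advances in Neural Information Processing Systems*, 34, 2021.

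L. Xiao and T. Zhang. A proximal stochastic gradient method with progressive variance reduction. *SIAM Journal on Optimization*, 24(4):2057–2075, 2014.

P. Zhao and T. Zhang. Stochastic optimization with importance sampling for regularized loss minimization. In *International Conference on Machine Learning*, 2015.
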